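# Stochastic economic MPC at almost the Monte Carlo rate under an entropy turnpike property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many simulations near-optimal stochastic economic MPC requires. We assume bounded stage costs, inputs that are finite or admit regular likelihood ratios, and a turnpike property in relative entropy that is uniform over initial states and near-optimal trajectories. For every $\zeta>0$ we construct a scheme whose expected loss per time step is at most $\varepsilon$ and which simulates $O(\varepsilon^{-2-\zeta})$ transitions per step. Convexity, continuity in the state and gaps between inputs are not needed. For memoryless controllers that access the dynamics by simulation, the exponent $2$ cannot be lowered, and no fixed exponent suffices if the turnpike property holds only in total variation.

## I. INTRODUCTION

Turnpike theory explains why stochastic Model Predictive Control (MPC) performs well on long horizons. Schießl, Ou, Faulwasser, Baumann and Grüne [1] derived near-optimality of the closed loop from a distributional turnpike property, and showed that it suffices to optimize from the measured state. Stability and refined estimates are given in [2], and the linear-quadratic case is treated in [3]. All these results presume that a problem over all causal controls is solved exactly at each step. For a sampled scenario tree, the standard estimates require about $\varepsilon^{-2}$ branches per node [4], [5]. The tree then has superpolynomial size even if the horizon grows only like $\log(1/\varepsilon)$.

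Better bounds are known for discounted problems. Multilevel fixed-point methods have polynomial cost for finite input sets, but their exponent deteriorates with the effective horizon [6]. This is unavoidable in general [5]: for Lipschitz models, the optimal exponent for estimating the value is of the order of the smaller of state dimension and effective horizon [7]. Random grids avoid such exponents but need known one-step densities [8]. The exponent in [9] depends on the number of near-optimal branches, and [10], [11] rely on entropy regularization.

In this paper we show that the turnpike property also governs the computational effort, and that the distance in which it holds is decisive. For bounded costs and the sampling model of Assumption 1, we prove that

- under a uniform turnpike property in relative entropy, $O(\varepsilon^{-2-\zeta})$ simulated transitions per step give a loss of at most $\varepsilon$ per step, for any $\zeta>0$;
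- the same bound holds, with no turnpike hypothesis, for bounded nonlinear autoregressive systems with Gaussian noise;
- memoryless simulation-based controllers need order $\varepsilon^{-2}$ transitions under the entropy turnpike property, and may need any power of $1/\varepsilon$ under the corresponding property in total variation.

The exponent thus depends neither on the state dimension nor on the time needed to reach the turnpike, although the constant may. To our knowledge, this was not previously known for a general class of nonsmooth infinite-horizon problems without a condition on near-ties between inputs.

The algorithm combines known devices: modified policy iteration [12], its interpretation as a Newton step (see [13] and the linearization in [10]), multilevel and residual sampling [6], [14], [15], and independent re-evaluation of a selected input [16]. The main new step is an analogue of the turnpike property with accuracy in place of time. At all but boundedly many accuracies $2^{-k}$, a decision based on perturbed costs loses only a small fraction of the perturbation. The counting behind this is reminiscent of [17].

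Section II fixes the setting and Section III describes the algorithm. The upper bound is proved in Section IV. Section V gives the autoregressive example and the lower bounds, and Section VI concludes.

## II. SETTING AND PRELIMINARIES

### A. Problem formulation

Let $\mathcal X,\mathcal W$ be Borel spaces, let $\mathcal U$ be a compact metric space, and let $f$ be measurable. We consider
$$X(k+1)=f(X(k),U(k),W(k)),\qquad X(0)=X_0, \tag{1}$$
with i.i.d. noise independent of $X_0$. A control $\mathbf U$ is *admissible* if $U(k)$ is a measurable function of $X(0),\dots,X(k)$ and of independent auxiliary random numbers. The stage cost $g:\mathcal X\times\mathcal U\to[0,1]$ is measurable, and continuous in $u$. We set
$$J_N(X_0,\mathbf U):=\sum_{k=0}^{N-1}\mathbb E[g(X(k),U(k))],\qquad V_N(x):=\inf_{\mathbf U}J_N(x,\mathbf U).$$
Real functions on $\mathcal X$ are bounded and measurable throughout, and $P\phi(x,u):=\mathbb E[\phi(f(x,u,W))]$.

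The first assumption allows one simulated transition to be used for all inputs.

**Assumption 1 (Sampling model).** The set $\mathcal U$ is a disjoint union of compact pieces $\mathcal U_1,\dots,\mathcal U_p$. Each piece carries a separable Hilbert space of functions whose norm dominates the supremum norm and the Lipschitz constant. We write $|\varphi|_u$ for the norm of the restriction of $\varphi$ to the piece containing $u$. There are a random variable $Z$, measurable maps $F$ and $\lambda\ge0$, and a constant $\Lambda\geq1$ such that, for all $\phi,x,u,z$,
$$P\phi(x,u)=\mathbb E[\lambda(x,u,Z)\,\phi(F(x,Z))],\qquad |\lambda(x,\cdot,z)|_u^2\le\Lambda^2\lambda(x,u,z). \tag{2}$$

A *model call* is one draw of $f(x,u,W)$ or of $(F(x,Z),\lambda(x,\cdot,Z))$. The assumption covers the following two cases.

*(a) Finite input sets.* Take singletons as pieces and $Z=(\tilde U,W)$ with $\tilde U$ uniform on $\mathcal U$. Then (2) holds with $F=f(x,\tilde U,W)$, $\lambda=p\,\mathbf 1_{\{u=\tilde U\}}$ and $\Lambda^2=p$. Only a simulator is needed, and $f$ is arbitrary.

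*(b) Gaussian input channels.* Let $\mathcal U\subset\mathbb R^m$ be a box and $f=\tilde f(x,\varphi(x,u)+W_1,W_2)$, where $\tilde f$ is measurable and $W_1\sim\mathcal N(0,I_q)$ is independent of $W_2$. Let $\varphi$ be known and of class $C^s$ in $u$, with $s>m/2+1$ and uniformly bounded derivatives of orders $0,\dots,s$. Take a single piece with a multiple of the Sobolev $H^s$-norm. Let $Z=(Z_1,W_2)$ with $Z_1\sim\mathcal N(0,2I_q)$, let $F=\tilde f(x,Z_1,W_2)$, and let
$$\lambda=2^{q/2}\exp\big(-|z_1|^2/4+z_1^\top\varphi-|\varphi|^2/2\big).$$
This is the likelihood ratio, so the identity in (2) holds. Its squared norm is at most $\exp(-|z_1|^2/2+O(1+|z_1|))$, which gives the inequality.

From (2) we obtain $\mathbb E\lambda=1$, $\lambda\le\Lambda^2$ and $|P\phi(x,\cdot)|_u\le\Lambda\|\phi\|_\infty$. In particular, $P\phi$ is continuous in $u$. All minimizers below can therefore be chosen measurably [18, Theorem 18.19].

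### B. Distributional turnpike properties

Let $d_{TV}(P_1,P_2):=\sup_B|P_1(B)-P_2(B)|$, and let $D_{KL}(P_1,P_2)$ be the entropy of $P_1$ relative to $P_2$. We use Pinsker's inequality $2d_{TV}^2\le D_{KL}$. A trajectory from $x\in\mathcal X$ is *$\delta_0$-optimal on horizon $N$* if $J_N(x,\mathbf U)\le V_N(x)+\delta_0$.

**Definition 2 (Uniform turnpike).** Let $d_D$ be $d_{TV}$ or $D_{KL}$. The problem has the *uniform $d_D$-turnpike property* if there are a distribution $P^s$, a number $\delta_0>0$ and a function $\vartheta:\mathbb N\to[0,\infty]$ with $\vartheta(L)\to0$ such that the following holds. For all $x,N,L$, every $\delta_0$-optimal trajectory satisfies
$$d_D(P_{X(k)},P^s)\le\vartheta(L)$$
for all but at most $L$ times $k\in\{0,\dots,N\}$.

Compared with [1], this definition is uniform in $x$ and includes near-optimal trajectories, as turnpike results derived from dissipativity typically do [19]. Relative entropy was used for economic MPC in [20]. Our proofs need only the following weaker condition.

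**Assumption 3.** There are $\tau\in\mathbb N$, $\delta_0>0$, $\gamma\in(0,1)$, $\bar D<\infty$ and a distribution $P^s$ with the following property. For any two $\delta_0$-optimal trajectories $X,X'$, from any initial states and on any horizons $N,N'\ge\tau$, there is $k\le\tau$ with
$$d_{TV}(P_{X(k)},P_{X'(k)})\le\gamma,\qquad D_{KL}(P_{X(k)},P^s)\le\bar D. \tag{3}$$

The uniform $D_{KL}$-turnpike property implies Assumption 3. Indeed, choose $L$ with $\vartheta(L)\le1/8$ and put $\tau=2L$. One of the times $0,\dots,\tau$ is exceptional for neither trajectory, and Pinsker's inequality gives (3) with $\gamma=1/2$ and $\bar D=1/8$.

Assumptions 1 and 3 are in force until the end of Section IV. By the *data* we mean $\mathcal U$ with its pieces and the numbers $\Lambda,\tau,\delta_0,\gamma,\bar D$. The letter $c$ denotes constants that depend only on the data and may change from line to line.

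### C. Stochastic dynamic programming

Let $\mathcal TH(x):=\min_u\{g(x,u)+PH(x,u)\}$, so that $V_N=\mathcal T^N0$. The operator $\mathcal T$ is nonexpansive in the seminorm $[\phi]:=\frac12(\sup\phi-\inf\phi)$. We fix a reference state $x^0$ and put $\delta:=\delta_0/(2\tau)$. The next lemma adapts the classical span contraction argument, cf. [21].

**Lemma 4.** (i) There are $h$ and $\rho\in\mathbb R$ with $\mathcal Th=h+\rho$ and
$$2[V_N-h]\le\tau\gamma^{\lfloor N/\tau\rfloor}/(1-\gamma)\quad\text{for all }N\geq 0.$$
Hence $\Delta:=g+Ph-h-\rho$ satisfies $\min_u\Delta(x,u)=0$, and every admissible control satisfies
$$J_K(X_0,\mathbf U)=K\rho+\mathbb E[h(X_0)-h(X(K))]+\sum_{k<K}\mathbb E[\Delta(X(k),U(k))]. \tag{4}$$

(ii) Call a trajectory from a deterministic state *cheap* if $\sum_{k<\tau}\mathbb E[\Delta(X(k),U(k))]\le\delta_0/2$. Any two cheap trajectories satisfy (3) for some $k\le\tau$.

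(iii) If $[H-h]\le\delta_0/4$, then $[\mathcal T^\tau H-h]\le\gamma[H-h]$.

(iv) If a randomized feedback $\mu$ satisfies $\mathbb E[\Delta(x,\mu(x))]\le\delta$ for all $x$, then its closed-loop kernel satisfies $[P_\mu^\tau\phi]\le\gamma[\phi]$ for all $\phi$.

*Proof.* (i) Put $\phi_N:=V_{N+1}-V_N$. Then $[\phi_N]$ is nonincreasing and $[\phi_0]\le1/2$. For $N\ge\tau$, let $X$ be optimal from $x$ on horizon $N$, and let $X'$ be optimal from $x'$ on horizon $N+1$. Dynamic programming gives, for all $k\le\tau$,
$$\phi_N(x)\le\mathbb E[\phi_{N-k}(X(k))],\qquad \phi_N(x')\ge\mathbb E[\phi_{N-k}(X'(k))].$$
Taking $k$ from (3) yields $[\phi_N]\le\gamma[\phi_{N-\tau}]$. Thus $V_N-V_N(x^0)$ converges uniformly to some $h$, with the stated bound. Since $[\mathcal Th-h]\le[h-V_N]+[V_{N+1}-h]\to0$, the function $\mathcal Th-h$ is constant. Identity (4) follows by telescoping.

(ii) Continue a cheap trajectory optimally from time $\tau$ to time $N$. By (4), its cost is at most $h(x)+\tau\rho+\delta_0/2+\sup(V_{N-\tau}-h)$. On the other hand, $V_N(x)\ge h(x)+\tau\rho+\inf(V_{N-\tau}-h)$. By (i), the trajectory is $\delta_0$-optimal for large $N$.

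(iii) The functions $e_k:=\mathcal T^kH-h-k\rho$ satisfy $e_{k+1}=\min_u\{\Delta+Pe_k\}$, so $\inf e_0\le e_k\le\sup e_0$. Let $X$ start at $x$ and use inputs with $\Delta=0$. Let $X'$ start at $x'$ and use the minimizers defining $e_\tau(x')$. The expected sum of $\Delta$ along $X'$ is $e_\tau(x')-\mathbb E[e_0(X'(\tau))]\le\delta_0/2$, so both trajectories are cheap. With $k$ from (ii),
$$e_\tau(x)-e_\tau(x')\le\mathbb E[e_{\tau-k}(X(k))]-\mathbb E[e_{\tau-k}(X'(k))]\le2\gamma[e_0].$$

(iv) The closed-loop trajectories from any $x,x'$ are cheap. With $k$ from (ii), we get $P_\mu^\tau\phi(x)-P_\mu^\tau\phi(x')\le2\gamma[P_\mu^{\tau-k}\phi]\le2\gamma[\phi]$. ∎

We will measure errors after $j$ near-optimal steps. Let $A(x):=\{u:\Delta(x,u)<\delta\}$ and
$$\mathcal M\phi(x):=\sup_{u\in A(x)}\big(P(\phi^2)(x,u)\big)^{1/2},\qquad \|\phi\|_j:=\|\mathcal M^j\phi\|_\infty,\qquad [\phi]_j:=\min_{a\in\mathbb R}\|\phi-a\|_j.$$
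As $A(x)$ is open, the supremum can be restricted to a countable dense subset of $\mathcal U$. It is therefore measurable and has measurable approximate maximizers. By Minkowski's inequality, $\|\cdot\|_j$ is a seminorm. It is monotone in $|\phi|$, and
$$\|\mathcal M\phi\|_j=\|\phi\|_{j+1}\le\|\phi\|_j,\qquad \|1\|_j=1,\qquad[\phi]_0=[\phi].$$
The entropy bound is used only in the next lemma.

**Lemma 5.** There are a distribution $\nu$ and a nondecreasing function $\omega$ such that $\|\mathbf 1_B\|_\tau^2\le\omega(\nu(B))$ for all Borel sets $B$. The function $\omega$ depends only on the data, and $\omega(t)\to0$ as $t\to0$.

*Proof.* Let $\bar P\phi(x):=\mathbb E[\phi(F(x,Z))]$ and $\nu:=\frac1{\tau+1}\sum_{j=0}^\tau P^s\bar P^j$. By dynamic programming, $\|\mathbf 1_B\|_\tau^2$ is the supremum of $\mathbb P(X(\tau)\in B)$ over trajectories from deterministic states with $U(t)\in A(X(t))$. Such a trajectory is cheap, so $D_{KL}(P_{X(k)},P^s)\le\bar D$ for some $k\le\tau$.

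Put $\psi:=\bar P^{\tau-k}\mathbf 1_B$, which takes values in $[0,1]$. Since $\lambda\le\Lambda^2$, we have $\mathbb P(X(\tau)\in B)\le\Lambda^{2\tau}\mathbb E[\psi(X(k))]$. For $a>0$, the Donsker–Varadhan inequality gives
$$a\,\mathbb E[\psi(X(k))]\le\bar D+\log\int \exp(a\psi)\,dP^s\le\bar D+\exp(a)(\tau+1)\nu(B).$$
We may thus take $\omega(t):=\Lambda^{2\tau}\inf_{a>0}\big(\bar D+\exp(a)(\tau+1)t\big)/a$. ∎

## III. STOCHASTIC MPC ALGORITHM

Adding $PH-H$ to the stage cost is the rotation familiar from dissipativity theory. For $H=h$ the rotated cost is $\rho+\Delta$, and minimizing it over $u$ gives an optimal input. Our algorithm approaches this rotation in levels, using only simulations. Its parameters are a *schedule* of rollout lengths and sample sizes $(T_n,M_n)\in\mathbb N^2$.

**Algorithm 1 (Sampled rotated cost).** Set $\hat G_0(x,\cdot):=g(x,\cdot)$. Given the random procedure $\hat G_n$ and $(T,M)=(T_n,M_n)$, define the following. Every invocation uses fresh random numbers.

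1. *Feedback.* Let $\mu_n(x)$ minimize the pointwise median of three samples of $\hat G_n(x,\cdot)$.
2. *Rollouts.* Simulate (1) from $x$ with $U(t)=\mu_n(X(t))$, and let $S(x):=\sum_{t=0}^{T-1}\hat G_n(X(t),U(t))$. Let $S^0$ be the corresponding sum over $t=T,\dots,2T-1$ along a simulation from $x^0$.
3. *Rotation.* Let $\hat G_{n+1}(x,\cdot)$ be the mean of $M$ independent copies of
$$\hat G_n(x,\cdot)+\lambda(x,\cdot,Z)\big(S(F(x,Z))-S^0\big)-\big(S(x)-S^0\big), \tag{5}$$
where each copy uses one draw of $Z$ and one draw of $S^0$.

**Algorithm 2 (MPC with $n$ levels).** At each time $j=0,1,\dots$, measure the state $x_j$, compute a fresh sample of $\mu_n(x_j)$, and apply it to (1).

The scheme stores nothing between time steps and does not use $P^s$, $h$ or $\rho$.

**Lemma 6.** The mean of $\hat G_n$ is $G_n=g+PH_n-H_n$, where $H_0=0$ and
$$H_{n+1}(x)=H_n(x)+\mathbb E[S(x)]=\mathbb E\Big[\sum_{t<T_n}g(X(t),U(t))+H_n(X(T_n))\Big]. \tag{6}$$
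One evaluation of $\mu_n$ takes at most $3\prod_{i<n}17T_iM_i$ model calls.

*Proof.* All samples are bounded. Since $\mathbb E\lambda=1$ and $S^0$ is independent of $Z$, the terms containing $S^0$ in (5) cancel in expectation. The formulas follow by induction from (2) and telescoping.

Let $C_n$ be the number of calls for $\hat G_n$. One copy of (5) needs one sample of $\hat G_n$, one draw of $Z$, and $4T$ rollout steps of at most $4C_n+1$ calls each. Hence $C_{n+1}+1\le17TM(C_n+1)$, with $C_0=0$. ∎

By (6), $H_n$ is the cost of an admissible control without terminal cost. Algorithm 2 is thus an inexact MPC scheme with prediction horizon $N=1+\sum_{i<n}T_i$. The distant part of the horizon is handled by many crude rollouts, and the near part by a few accurate ones.

## IV. PERFORMANCE AND COMPLEXITY ESTIMATES

With $\xi:=\hat G_n(x,\cdot)-G_n(x,\cdot)$, we define the sampling errors
$$\sigma_n(x,u):=\big(\mathbb E|\xi|_u^2\big)^{1/2},\qquad s_n(x):=\sup_{u\in A(x)}\sigma_n(x,u),\qquad\bar\sigma_n:=\sup_{x,u}\sigma_n(x,u).$$
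The total error and the loss of the feedback are
$$r_n:=\bar\sigma_n+[H_n-h],\qquad \Gamma_n(x):=\|\Delta(x,\mu_n(x))\|_{L^2}.$$
At a fixed level we write $e:=H_n-h-a$, where $a$ is any number between the infimum and the supremum of $H_n-h$. The minimum defining $[H_n-h]_j$ is attained in this range. Then
$$\|e\|_\infty\le2r_n,\qquad G_n=\rho+\Delta+Pe-e. \tag{7}$$
We also write $\mathcal P\phi:=(P_{\mu_n}(\phi^2))^{1/2}$. Along a rollout from $x$, we have $\|\phi(X(t))\|_{L^2}=\mathcal P^t|\phi|(x)$.

### A. Estimates valid at every accuracy

We first bound the loss of a decision in terms of the errors.

**Lemma 7.** For all $x$, $\phi$ and $j,t\in\mathbb N_0$,
$$\Gamma_n(x)\le\|\Delta(x,\mu_n(x))\|_{L^3}\le cr_n, \tag{8}$$
$$\Gamma_n\le2\mathcal Me+cs_n+cr_n^{3/2}, \tag{9}$$
$$\|\mathcal P^t\phi\|_j\le\|\phi\|_{j+t}+ctr_n\|\phi\|_\infty. \tag{10}$$

*Proof.* By (7), $\hat u:=\mu_n(x)$ minimizes $\Delta(x,\cdot)+\varphi$, where $\varphi$ is the median of the three independent functions $\varphi_i:=Pe(x,\cdot)+\xi_i$. The variables $Y_i:=\max_u|\varphi_i|_u$ satisfy $\|Y_i\|_{L^2}\le(2\Lambda+\sqrt p)r_n$. If $\Delta(x,u^*)=0$, then
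$$\Delta(x,\hat u)\le\varphi(u^*)-\varphi(\hat u)\le2\operatorname{med}(Y_1,Y_2,Y_3). \tag{11}$$
The median exceeds $y$ only if two of the $Y_i$ do, which has probability at most $3(cr_n/y)^4$. Integrating this bound gives (8).

If $\hat u\in A(x)$, the middle term of (11) is at most $2\mathcal Me(x)+2\sum_i\sup_{u\in A(x)}|\xi_i|_u$. Each supremum has $L^2$-norm at most $\sqrt p\,s_n(x)$. The event $\hat u\notin A(x)$ contributes at most $\mathbb E[\Delta(x,\hat u)^3]/\delta$ to $\Gamma_n(x)^2$. This proves (9).

By (8), we have $\mathbb P(\hat u\notin A(x))\le cr_n^2$. Hence $\mathcal P\phi\le\mathcal M\phi+cr_n\|\phi\|_\infty$, and (10) follows by induction on $t$. ∎

The next lemma describes the effect of one level $(T,M)$. Put
$$v(x):=\|S(x)-T\rho+e(x)\|_{L^2},\qquad \tilde v:=v+|e|,\qquad \bar\Delta(x):=\mathbb E[\Delta(x,\mu_n(x))].$$

**Lemma 8.** We have
$$H_{n+1}-h-a-T\rho=\sum_{t<T}P_{\mu_n}^t\bar\Delta+P_{\mu_n}^Te, \tag{12}$$
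$$\sqrt M\,\sigma_{n+1}(x,u)\le\sigma_n(x,u)+\Lambda\Big(\big(P(\tilde v^2)(x,u)\big)^{1/2}+v(x)+\mathcal P^T\tilde v(x^0)\Big), \tag{13}$$
$$v\le\sum_{t=0}^{T-1}\mathcal P^t\psi+\sum_{t=1}^{T-1}\mathcal P^te, \tag{14}$$
where $0\le\psi\le cr_n$ and $\psi\le\Gamma_n+\mathcal Pe+s_n+cr_n^2$. Moreover, for some $c_1\ge2$ depending only on the data,
$$\bar\sigma_{n+1}\le c_1Tr_n/\sqrt M,\qquad r_{n+1}\le c_1Tr_n, \tag{15}$$
and $[H_{n+1}-\mathcal TH_n]\le c_1\bar\sigma_n$ if $T=1$.

*Proof.* Let $\xi_t$ be the sampling error of the $t$-th summand of $S(x)$. By (7),
$$S(x)-T\rho+e(x)=\sum_{t=0}^{T-1}(\Delta+Pe+\xi_t)(X(t),U(t))-\sum_{t=1}^{T-1}e(X(t)).$$
Taking expectations gives (12). Taking $L^2$-norms gives (14), with $\psi(x)$ the $L^2$-norm of the summand $t=0$. The bounds on $\psi$ follow from (8) and $\mathbb P(U(0)\notin A(x))\le cr_n^2$, because $\xi_0$ is independent of $U(0)$.

Now subtract the deterministic function $G_n(x,\cdot)+e(x)$ from (5). What remains is
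$$\xi+\lambda\big(S(F(x,Z))-T\rho\big)-\big(S(x)-T\rho+e(x)\big)-(\lambda-1)(S^0-T\rho).$$
By (2), we have $\mathbb E|\lambda|_u^2\le\Lambda^2$, and hence $|1|_u\le\Lambda$ and $\mathbb E|\lambda-1|_u^2\le\Lambda^2$. Also $\|S(y)-T\rho\|_{L^2}\le\tilde v(y)$ for all $y$, so the Markov property gives $\|S^0-T\rho\|_{L^2}\le\mathcal P^T\tilde v(x^0)$. Using (2) again for the second term, the root mean square norms of the four terms are bounded by the four terms on the right of (13). Averaging $M$ independent copies divides the variance in a Hilbert space by $M$. This proves (13).

Since $\bar\Delta\le\Gamma_n\le cr_n$ and $\tilde v\le cTr_n$, we obtain (15). For $T=1$,
$$0\le H_{n+1}(x)-\mathcal TH_n(x)=\mathbb E[G_n(x,\mu_n(x))]-\min_uG_n(x,u)\le2\sum_{i=1}^3\mathbb E\|\xi_i\|_\infty\le6\sqrt p\,\bar\sigma_n.$$
∎

Levels with $T=1$ therefore imitate value iteration, and they reduce the error at a fixed price.

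**Lemma 9.** (i) For every $r>0$ there is an initial schedule, depending only on $r$ and the data, after which $r_n\le r$.

(ii) There are $m_0,M_0\in\mathbb N$, depending only on the data, with the following property. If $r_n\le\delta_0/(4c_1)$, then $m_0$ further levels $(1,M_0)$ give $r_{n+m_0}\le r_n/2$.

*Proof.* Consider $m$ levels $(1,M)$ following level $n$. By (15), $\bar\sigma_{n+i}\le c_1^ir_n/\sqrt M$ for $1\le i\le m$. Since $\mathcal T$ is nonexpansive, Lemma 8 gives $[H_{n+m}-\mathcal T^mH_n]\le c_1\sum_{i<m}\bar\sigma_{n+i}$. Therefore
$$r_{n+m}\le[\mathcal T^mH_n-h]+c_1\bar\sigma_n+mc_1^{m+1}r_n/\sqrt M. \tag{16}$$
For (i), take $n=0$, where $\bar\sigma_0=0$ and $r_0=[h]\le c$. By Lemma 4(i), it suffices to choose first $m$ and then $M$ large.

For (ii), perform one level $(1,M)$ and apply (16) at level $n+1$, with $m$ a multiple of $\tau$. By (15) and Lemma 4(iii),
$$r_{n+1+m}\le\Big(c_1\gamma^{m/\tau}+(c_1^2+mc_1^{m+2})/\sqrt M\Big)r_n.$$
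Again choose first $m$ and then $M$ large. ∎

We call the levels in (ii) a *halving cycle*. Repeating it gives polynomial cost, with an exponent that depends on the data. The next subsection removes this dependence.

### B. Estimates valid at most accuracies

A perturbation of size $r$ causes a loss comparable to $r$ only where some input is suboptimal by about $r$. Much worse inputs are rejected, and much better ones are harmless. After a discretization of $\mathcal U$, each state is in this situation for only boundedly many dyadic values of $r$. Lemma 5 then makes the exceptional values common to all initial states.

**Lemma 10 (Exceptional accuracies).** For every $\theta\in(0,1)$ there is a set $\mathcal Q(\theta)\subset\mathbb Z$ with at most $b(\theta)$ elements, where $b(\theta)\in\mathbb N$ depends only on $\theta$ and the data, such that for every schedule, every $n$ and every $k\notin\mathcal Q(\theta)$,
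$$r_n\le2^{-k}\quad\Longrightarrow\quad\|\Gamma_n\|_\tau\le\theta\,2^{-k}.$$

*Proof.* Let $r_n\le r:=2^{-k}$, and use the notation from the proof of Lemma 7. The event $\mathcal E:=\{\max_iY_i>\kappa r\}$ has probability at most $c/\kappa^2$. By (8) and Hölder's inequality, $\|\Delta(x,\hat u)\mathbf 1_{\mathcal E}\|_{L^2}\le c\kappa^{-1/3}r$. Fix $\kappa\ge1$ such that this is at most $\theta r/4$.

Partition $\mathcal U$ into nonempty sets $O_1,\dots,O_q$ of diameter at most $\theta/(4\kappa)$, each contained in one piece. Define the measurable functions $\Delta_i(x):=\inf_{u\in O_i}\Delta(x,u)$ and the sets
$$B_k:=\{x:\ \theta2^{-k}/4<\Delta_i(x)\le2\kappa2^{-k}\text{ for some }i\}.$$
Outside $\mathcal E$, the median $\varphi$ is bounded by $\kappa r$ and is $\kappa r$-Lipschitz on each piece. If $\hat u\in O_i$, minimality of $\hat u$ then gives
$$\Delta_i(x)\le\Delta(x,\hat u)\le2\kappa r,\qquad\Delta(x,\hat u)\le\Delta_i(x)+\theta r/4.$$
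For $x\notin B_k$ this forces $\Delta(x,\hat u)\le\theta r/2$. Using (8) on $B_k$, we get $\Gamma_n\le\frac34\theta r+cr\mathbf 1_{B_k}$. By Lemma 5,
$$\|\Gamma_n\|_\tau\le\tfrac34\theta r+cr\sqrt{\omega(\nu(B_k))}.$$
Choose $t>0$ with $c\sqrt{\omega(t)}\le\theta/4$, and set $\mathcal Q(\theta):=\{k:\nu(B_k)>t\}$. Each state lies in at most $q(1+\log_2(8\kappa/\theta))$ of the sets $B_k$. The same number bounds $\sum_k\nu(B_k)$, so $\#\mathcal Q(\theta)\le q(1+\log_2(8\kappa/\theta))/t$. ∎

This gain appears only after $\tau$ near-optimal steps. To carry it back to the current state and to arbitrary inputs, we track the errors at all intermediate depths:
$$y_n^0:=r_n,\qquad y_n^j:=\|s_n\|_{j-1}+[H_n-h]_j\quad(1\le j\le\tau),\qquad y_n^{\tau+1}:=\|\Gamma_n\|_\tau.$$
Note that $y_n^j\le r_n$ for $j\le\tau$. A level $(T,M)$ is called *long* if $T$ is a multiple of $\tau$ and $M=\lceil R^2\rceil$, where $R:=\gamma^{-T/\tau}$.

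**Lemma 11.** There are $c_2\ge1$ and $r_*>0$, depending only on the data, such that every long level with $r_n\le r_*$ satisfies
$$y_{n+1}^j\le c_2T\big(y_n^j/R+y_n^{j+1}+Tr_n^{3/2}\big),\qquad j=0,\dots,\tau. \tag{17}$$

*Proof.* By (8), we can choose $r_*\le1$ such that Lemma 4(iv) applies to $\mu_n$. Write $r=r_n$. We first note that
$$\|\Gamma_n\|_j\le c\,(y_n^{j+1}+r^{3/2}),\qquad j=0,\dots,\tau. \tag{18}$$
For $j<\tau$ this follows from (9), with $a$ chosen to minimize $\|e\|_{j+1}$. For $j=\tau$ it holds by definition.

Now fix $j$ and choose $a$ such that $\|e\|_j=[H_n-h]_j$. By Lemma 4(iv) and (10),
$$[P_{\mu_n}^Te]\le\gamma^{T/\tau-1}\|\mathcal P^\tau e\|_\infty\le c\,(y_n^j+r^2)/R.$$
In (12) we have $0\le P_{\mu_n}^t\bar\Delta\le\mathcal P^t\Gamma_n$. Hence (8) and (10) give
$$[H_{n+1}-h]_j\le T\|\Gamma_n\|_j+cy_n^j/R+cT^2r^2. \tag{19}$$
For $j=0$, the claim follows from (15), (18) and (19).

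Let $j\ge1$. The bound on $\psi$ in Lemma 8, together with (10) and (18), gives $\|\psi\|_{j-1}\le c(y_n^j+r^{3/2})$. The second sum in (14) starts at $t=1$, so by (10) it involves $e$ only at depths $j$ and beyond. Thus
$$\|v\|_{j-1}+\|\tilde v\|_j\le cT(y_n^j+Tr^{3/2}).$$
Since $T\ge j$, (10) also gives $\mathcal P^T\tilde v(x^0)\le\|\tilde v\|_j+cT^2r^2$. Take the supremum over $u\in A(x)$ in (13) and apply $\|\cdot\|_{j-1}$. Using $\|\mathcal M\tilde v\|_{j-1}=\|\tilde v\|_j$, we obtain
$$\|s_{n+1}\|_{j-1}\le cT(y_n^j+Tr^{3/2})/R.$$
Adding (19) and using (18) proves (17). ∎

### C. Closed-loop performance

We can now prove the main result.

**Theorem 12.** Let Assumptions 1 and 3 hold, and let $\zeta>0$. There is a constant $C$, depending only on $\zeta$ and the data, such that for every $\varepsilon\in(0,1/2]$ there is a schedule for which Algorithm 2

1. has prediction horizon at most $C\log(1/\varepsilon)$,
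2. makes at most $C\varepsilon^{-2-\zeta}$ model calls per time step, and
3. satisfies $\mathbb E[\Delta(x,\mu_n(x))]\le\varepsilon$ for all $x\in\mathcal X$.

The schedule depends only on $\varepsilon$, $\zeta$ and the data.

*Proof.* *Step 1: blocks.* Choose an integer $I>\tau+1$ with
$$\frac{2I+1}{I-\tau-1}\le2+\zeta.$$
A *block* consists of $I$ long levels of length $T$, followed by $I':=\lceil I\log_2(c_1T)\rceil+1$ halving cycles. It multiplies the cost bound of Lemma 6 by at most
$$R^{2I}(34T)^I(17M_0)^{m_0I'}.$$
The last two factors grow polynomially in $T$, whereas $R$ grows exponentially. We can therefore fix $T$ such that this product is at most $R^{2I+1}$ and
$$(\tau+1)(2c_2T)^I\le R/2. \tag{20}$$

*Step 2: every block makes progress.* Suppose a block starts at level $n$ with $r_n\le2^{-k}$ and $k\ge k_0$, where $2^{I'-k_0}\le\min\{r_*,\delta_0/(4c_1)\}$. By (15), the error stays at most $2^{I'-1-k}$ during the long levels. By Lemma 9(ii), it is at most $2^{-k-1}$ at the end of the block.

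*Step 3: most blocks make fast progress.* Suppose in addition that $k-I'\notin\mathcal Q(\theta)$, with $\theta$ to be chosen. By Lemma 10, $y_i^{\tau+1}\le\theta2^{I'-k}$ for $n\le i<n+I$. Put $\Phi_i:=\sum_{j=0}^\tau R^jy_i^j$. Multiplying (17) by $R^j$ and summing over $j$ gives
$$\Phi_{i+1}\le\frac{2c_2T}{R}\,\Phi_i+C'\big(\theta+2^{-k/2}\big)2^{-k},$$
where $C'$ depends only on $I$, $T$ and the data. We have $\Phi_n\le(\tau+1)R^\tau2^{-k}$, and (20) implies $2c_2T/R\le1/2$. Iterating and using (20) once more, we find
$$r_{n+I}\le\Phi_{n+I}\le\Big(\tfrac12R^{\tau+1-I}+2C'\big(\theta+2^{-k_0/2}\big)\Big)2^{-k}.$$
Fix $\theta$ small and $k_0$ large enough that the bracket is at most $R^{\tau+1-I}$. After the halving cycles, the error is then at most $2^{-k'}$, where
$$k':=k+\lceil(I-\tau-1)\log_2R\rceil.$$

*Step 4: counting.* Start with a schedule from Lemma 9(i) that achieves error $2^{-k_0}$, and append $m$ blocks. Starting from $k_0$, update the exponent $k$ after each block to $k'$ if Step 3 applies, and to $k+1$ otherwise. The exponent increases strictly, so the second case occurs at most $b(\theta)$ times. The final error therefore satisfies
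$$r_n\le R^{-(I-\tau-1)(m-b(\theta))}.$$
With $c\ge1$ from (8), take
$$m:=b(\theta)+\Big\lceil\frac{\log(c/\varepsilon)}{(I-\tau-1)\log R}\Big\rceil.$$
Then claim 3 follows from (8). Claim 1 holds because the horizon is affine in $m$. The number of model calls is at most a constant times $R^{(2I+1)m}$, which gives claim 2 by the choice of $I$. ∎

All blocks are identical, so the algorithm does not need to know the exceptional accuracies. Let $J_K^{cl}(X_0)$ be the expected cost of the first $K$ steps of the closed loop $X^{cl}$. We obtain counterparts of the non-averaged and averaged estimates of [1].

**Corollary 13.** In the setting of Theorem 12, for every random initial state $X_0$, every $K\in\mathbb N$ and every admissible $\mathbf U$,
$$J_K^{cl}(X_0)-K\rho+\mathbb E[h(X^{cl}(K))]\le\mathbb E[h(X_0)]+K\varepsilon,$$
$$J_K^{cl}(X_0)\le J_K(X_0,\mathbf U)+\frac{\tau}{1-\gamma}+K\varepsilon,$$
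$$\limsup_{K\to\infty}\frac{J_K^{cl}(X_0)}K\le\rho+\varepsilon\le\liminf_{K\to\infty}\frac{J_K(X_0,\mathbf U)}K+\varepsilon.$$

*Proof.* Apply (4) to the closed loop, using claim 3 of Theorem 12, and to $\mathbf U$, using $\Delta\ge0$. The terms containing $h$ are controlled by $2[h]\le\tau/(1-\gamma)$, which is Lemma 4(i) with $N=0$. ∎

**Remark 14.** (i) For finite $\mathcal U$, the number of arithmetic operations and evaluations of $g$ has the same order as the number of model calls. For continuous $\mathcal U$, the algorithm solves at most one static minimization over $\mathcal U$ per model call, plus the final one. We assume that these are solved exactly and do not count their cost.

(ii) The constant $C$ produced by the proof is very large, and the data may depend on the state dimension. Theorem 12 identifies the exponent and is not a tuning rule.

## V. EXAMPLES AND LOWER BOUNDS

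### A. Nonlinear autoregressive systems

Consider
$$Y(k+1)=\varphi(X(k),U(k))+W(k),\qquad X(k):=(Y(k),\dots,Y(k-d+1)), \tag{21}$$
where $W(k)\sim\mathcal N(0,I_q)$ and $\varphi$ is measurable with $|\varphi|\le\bar\varphi$.

**Corollary 15.** Let $\mathcal U$ be finite, or let $\mathcal U$ and $\varphi$ be as in case (b) of Section II-A. Then Theorem 12 and Corollary 13 apply to (21), for every order $d$ and every stage cost as in Section II-A.

*Proof.* Assumption 1 was verified in Section II-A. Let $P^s$ be the standard Gaussian distribution on $\mathbb R^{qd}$. Fix an initial state and a control, and condition on the auxiliary random numbers. Then $X(d)$ has the density $\prod_{t=1}^d\exp(y_t^\top\varphi_t-|\varphi_t|^2/2)$ with respect to $P^s$, where $\varphi_t$ depends only on $y_1,\dots,y_{t-1}$.

This density is at least $\prod_t\exp(-\bar\varphi|y_t|-\bar\varphi^2/2)$, and the relative entropy is at most $d\bar\varphi^2/2$. Both bounds persist when the conditioning is removed, the second by convexity. The common minorant gives some $\gamma<1$, so Assumption 3 holds with $k=\tau=d$. ∎

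For $d\ge2$, the one-step transition laws of (21) have no common dominating probability measure, so the density hypothesis of [8] fails.

### B. Sharpness of the exponent and the role of the distance

Let $\mathcal U=\{0,1\}$. A *sampling feedback with budget $Q$* knows $\mathcal X$, $g$ and the current state. It makes at most $Q$ simulator calls at adaptively chosen state-input pairs and then returns an input. It may randomize, but it keeps no memory between time steps. Algorithm 2 is of this type. We call such a feedback *$\varepsilon$-optimal for a family* if, for every member, its long-run average cost is within $\varepsilon$ of the optimum.

**Theorem 16.** (i) There is a family with the uniform $D_{KL}$-turnpike property, with common $\delta_0$ and $\vartheta$, for which $\varepsilon$-optimality requires $Q\ge\varepsilon^{-2}/360$ for all $\varepsilon\le1/16$.

(ii) For every $\alpha>0$ there is a family with the uniform $d_{TV}$-turnpike property, with common $\delta_0$ and $\vartheta$, for which $\varepsilon$-optimality requires $Q\ge\varepsilon^{-\alpha}$ for all sufficiently small $\varepsilon$.

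Part (i) is the usual two-point testing argument. Part (ii) modifies the hidden-leaf construction of [5] so that it has a uniform turnpike.

*Proof.* (i) Let $\mathcal X=\{0,1\}$ and $g(x,u)=x$. The next state equals $1$ with probability $\frac12-2\varepsilon$ under the good input, and with probability $\frac12+2\varepsilon$ under the bad one. The family consists of both labelings of the inputs, for all $\varepsilon\le1/16$. For Bernoulli parameters in $[3/8,5/8]$, the relative entropy is at most five times their squared difference.

Take $\delta_0=1$, and let $P^s$ have parameter $\frac12-2\varepsilon$. Along a $\delta_0$-optimal trajectory, the parameters of $X(1),\dots,X(N-1)$ exceed this value by at most $1$ in total. The turnpike property thus holds with $\vartheta(L)=5/(L-2)^2$ for $L\ge3$.

In closed loop, each state has probability at least $3/8$ at all times $k\ge1$, and a bad input costs $4\varepsilon$. Hence $\varepsilon$-optimality requires that, in each model, the error probabilities at the two states sum to at most $2/3$. At some state, the error probabilities in the two models then sum to at most $2/3$. The two laws of the returned input therefore differ by at least $1/3$ in total variation. By the chain rule, their relative entropy is at most $80Q\varepsilon^2$. Pinsker's inequality gives $40Q\varepsilon^2\ge1/9$.

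(ii) Fix $\beta\in(0,1)$ with $\log2>2\alpha\log(1/\beta)$. The members of the family are indexed by $d\in\mathbb N$ and a word $w^*\in\{0,1\}^d$. Put $\eta:=\beta^d$. The states are the binary words of length at most $d$ and two further points $o,\star$. The cost is $0$ at $\star$ and $1$ elsewhere.

With probability $1-\beta$, a transition is a *restart*. It leads to the empty word with probability $\eta$, and to $o$ otherwise. If there is no restart, a word shorter than $d$ is extended by the input, $w^*$ moves to $\star$, and every other state moves to $o$.

We first verify the turnpike property with $\delta_0=1$. Let $X$ be $\delta_0$-optimal. Let $X^*$ have the same initial state and noise, and let it apply letter $j+1$ of $w^*$ at words of length $j<d$. Since $X(k)=\star$ implies $X^*(k)=\star$ for any control, $X^*$ is optimal. For $k\ge d+2$, its law is a fixed distribution $P^s$.

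Put $a_k:=d_{TV}(P_{X(k)},P^s)$. Both distributions give mass at least $1-\beta^k-\eta$ to $o$, so $a_k\le\beta^k+\eta$.

For $1\le t\le N-d-2$, let $\beta^{d+1}q_t$ be the probability that $X(t)$ is the empty word, no restart occurs in the next $d+1$ transitions, and $X(t+d+1)\ne\star$. On this event $X^*(t+d+1)=\star$, so $\sum_tq_t\le\beta^{-d-1}$.

Let $d+2\le k\le N-d-2$. If $X(k)\ne X^*(k)$, then the last restart produced the empty word at some time $k-j$ with $j\le d+1$, and a wrong letter has been applied since. Later restarts are independent of this event, so its probability is at most $\beta^jq_{k-j}$. Summing over $j$ and $k$ gives
$$\sum_{k=0}^Na_k\le2d+4+\frac{\beta^{-d-1}}{1-\beta}\le\frac{c_\beta}\eta,$$
where $c_\beta$ depends only on $\beta$. Together with $a_k\le\beta^k+\eta$, this yields $\sum_ka_k^2\le c_\beta':=(1-\beta)^{-1}+c_\beta$. The turnpike property therefore holds with $\vartheta(L)=(c_\beta'/L)^{1/2}$, for all $d$ and $w^*$.

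Now let $\pi(w^*)$ be the probability that a given sampling feedback spells $w^*$ during an uninterrupted passage from the empty word. Its average loss is
$$(1-\pi(w^*))(1-\beta)\beta^{2d+1}.$$
Couple the passage with one in the model where every word of length $d$ moves to $o$. The two runs agree unless a simulator call is made at $w^*$. The comparison run makes at most $dQ$ calls and ends at one word. Averaging over $w^*$ shows that $\pi(w^*)\le(dQ+1)2^{-d}$ for some $w^*$.

Take the largest $d$ with $(1-\beta)\beta^{2d+1}\ge2\varepsilon$. Then $\varepsilon$-optimality forces $\pi(w^*)\ge1/2$, and hence $Q\ge(2^{d-1}-1)/d$. Since $d=\log(1/\varepsilon)/(2\log(1/\beta))+O(1)$, the claim follows from the choice of $\beta$. ∎

## VI. CONCLUSION

For bounded costs and the sampling model of Assumption 1, a uniform turnpike property in relative entropy allows near-optimal stochastic economic MPC at almost the simulation rate of estimating a single expectation. The exponent is optimal, and the same property in total variation gives no fixed exponent. It remains open whether $\zeta$ can be removed, how small the constant can be made, and whether the result extends to unbounded costs and state constraints.
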